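# A Communication-free Parameter Switching Method for Controlling Cybersecurity Dynamics at Minimum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu and Lang showed that switching each node between a strict and a relaxed reactive defense makes push-based cyber defense dynamics converge at a target speed without Zeno behavior. Their rule needs weights computed from the whole network and has no cost guarantee. We give a randomized rule in which a node uses only a common clock and exact observations of its own compromise probability. It works on every directed network on which the strict defense alone beats the target speed. It keeps that speed, is Zeno-free, and almost surely attains the least long-run average cost of all controls that keep the speed, including centralized ones. If the switching frequency is limited to $f$, the excess cost is $O(f^{-2})$. This order is optimal on strongly connected networks whose optimal allocations are neither uniform nor all-or-nothing. On symmetric networks a deterministic rule suffices.

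## 1 Introduction

Detecting and cleaning compromised computers consumes resources. A defender who wants an infection to vanish at a given speed must therefore decide where and when to use the expensive form of defense. The best decision depends on the whole attack-defense graph, which an individual computer does not know.

Cybersecurity dynamics [2] provides models for this question. For preventive and reactive defense dynamics [3], Liu, Lu and Lang [1] proved that an event-based switching rule achieves a target speed and is Zeno-free. They observed savings in simulations and asked whether a better trigger rule could save more while still guaranteeing the speed.

### 1.1 Our Contributions

We answer this question with a rule whose long-run cost cannot be improved. Throughout, the strict defense alone is assumed to beat the target speed, and each node observes its own compromise probability exactly.

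- **Minimum cost without network information (Theorem 1).** On every directed graph, strongly connected or not, one randomized rule keeps the target speed and is Zeno-free. Its average cost converges almost surely to the centralized optimum. Nodes exchange no messages and know neither the graph, its size, nor any attack parameter. The relaxed defense need not be stabilizing.
- **The price of slow switching (Theorems 1 and 3).** At switching frequency $f$, the rule exceeds the optimum by $O(f^{-2})$. On a strongly connected network whose optimal allocations are neither uniform nor all-or-nothing, every control that keeps the speed exceeds it by $\Omega(f^{-2})$. The constants depend on the network and the initial state.
- **The role of randomness (Proposition 1 and Theorem 2).** On some directed networks, identical deterministic local rules started from equal states must use the strict defense almost always, although the optimum is far lower. On symmetric networks, the rule of [1] with unit weights and a shrinking threshold band is optimal.

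### 1.2 Related Work

When the network is known, the cheapest constant curing rates for a given decay rate can be found by geometric programming [4]. When the rate bounds are inactive, matrix balancing also applies [6,7]. The distributed algorithm in [5] exchanges messages. The event-triggered controller in [8] is designed from the network model.

The closest model-free controllers are the adaptive laws of Xu et al. [9] and Walsh et al. [10]. They eliminate an epidemic using local states, but do not guarantee a prescribed speed or minimum cost. To our knowledge, no earlier rule attains the optimal cost from a node's own state alone.

Several of our tools are known.

- The barrier argument in Lemma 1(c) is from [1].
- Lemma 2 adapts the time-averaging argument of Hutson, Shen and Vickers [11]; see also [12].
- Gradient estimation by random perturbation comes from [14,15], and the projected gradient inequality from [16].
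- The symmetry argument in Proposition 1 is of the kind introduced by Angluin [19].

Model-free cooperative optimization has also been studied with communication [18], and without communication for finite games [17]. Our starting point is that the dynamics itself supplies a shared signal: all nodes of a strongly connected component observe nearly the same decay rate.

### 1.3 Paper Outline

Section 2 states the problem. Section 3 designs and analyzes the rule. Section 4 treats deterministic operation and limited switching frequency. Section 5 concludes with open problems.

## 2 Problem Statement

### 2.1 Review of the Push-based Dynamics

Let $G=(V,E)$ be a directed graph on $n$ nodes without loops. Put $K_{vu}=\gamma_{uv}\in(0,1]$ if $(u,v)\in E$, and $K_{vu}=0$ otherwise. Fix $0<\beta_-<\beta_+\le1$ and let $\Delta=\beta_+-\beta_-$.

A *control* is a measurable function $w:[0,\infty)\to\{0,1\}^n$, where $w_v=1$ means that $v$ uses the strict defense. As in [1], pull-based attacks have been removed, and the compromise probabilities satisfy

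$$\dot i_v=-(\beta_-+\Delta w_v)i_v+F_v(i),\qquad F_v(i)=(1-i_v)\Big[1-\prod_u(1-K_{vu}i_u)\Big].\tag{1}$$

We take $i(0)\in(0,1]^n$. For a target speed $\iota>0$, set $y_v=e^{\iota t}i_v$ and $z_v=\ln y_v$. We assume

$$\sigma:=\beta_+-\iota-\rho(K)>0,\tag{2}$$

where $\rho$ is the spectral radius. Equivalently, $J=(\beta_+-\iota)I-K$ is a nonsingular M-matrix, as in [1].

The rule of [1] uses $L\in(0,1)$ and positive weights $p$. The property of the weights used in its proof is $Jp>0$. Node $v$ switches to $\beta_+$ when $y_v\ge p_v$, and to $\beta_-$ when $y_v\le Lp_v$.

### 2.2 Problem Statement: Minimizing the Control Cost

A control is *admissible* if $i(t)=O(e^{-\iota t})$, that is, if $y$ is bounded. Its cost is the mean time ratio used in [1]:

$$c(T)=\frac1{nT}\int_0^T\sum_vw_v(t)\,dt .$$

We seek an admissible, Zeno-free local rule with the least long-run cost.

For $d\in\mathbb R^n$, let $A(d)=K+(\iota-\beta_-)I-\Delta\operatorname{diag}(d)$, and let $\Lambda(d)$ be its largest real eigenvalue. Define

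$$c^*=\min\Big\{\frac1n\sum_vd_v:\ d\in[0,1]^n,\ \Lambda(d)\le0\Big\},\tag{3}$$

and fix a minimizer $d^*$. Lemma 2 will show that no admissible control has long-run cost below $c^*$.

### 2.3 Notations

| Symbol | Meaning |
|---|---|
| $C$ | a strongly connected component of $G$ |
| $C'\prec C$ | $C'\ne C$, and $C$ is reachable from $C'$ |
| $\Lambda_C(d)$ | largest real eigenvalue of the block $A(d)_{CC}$ |
| $\bar w,\ \bar z$ | time averages over $[0,T]$ |
| $\mathbf 1,\ x_+$ | the all-ones vector, and $\max(x,0)$ |

Vector inequalities are componentwise. Unless stated otherwise, implied constants depend only on $K,\beta_\pm,\iota$ and $i(0)$.

We use the comparison principle for linear systems with nonnegative off-diagonal entries, and the Perron–Frobenius bound $\Lambda(d)\le\max_v(A(d)\eta)_v/\eta_v$ for $\eta>0$. We have $\Lambda=\max_C\Lambda_C$. These functions are nonincreasing in $d$, and they are convex by Cohen's theorem [13]. Since $\Lambda(\mathbf 1)=-\sigma$,

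$$\Lambda\big((1-\theta)d+\theta\mathbf 1\big)\le(1-\theta)\Lambda(d)-\theta\sigma\qquad(0\le\theta\le1).\tag{4}$$

For $d\in[0,1]^n$ and $s\in[0,1]$, we have $\Lambda((1-s)d)\le\Lambda(d)+\Delta s$. Hence

$$\Lambda(d)\le-s\quad\Longrightarrow\quad(1-s)\frac1n\sum_vd_v\ge c^*.\tag{5}$$

## 3 A Communication-free Parameter Switching Method

### 3.1 Designing the Switching Rule

Two lemmas show what a node can observe and what cost it can hope for.

**Lemma 1.** *There are constants $R,M\ge1$ such that the following hold for every control.*

*(a) If $v$ is reachable from $u$, then $y_u(t)\le Ry_v(t)$ for all $t$.*

*(b) Almost everywhere, $|\dot z_v|\le M$ and*

$$\dot y=\big(A(w)-\operatorname{diag}(\nu)\big)y,\qquad 0\le\nu_v(t)\le nR\|i(t)\|_1.\tag{6}$$

*(c) Suppose that $w_v(t)=1$ whenever $y_v(t)>1$. Then $y(t)\le p$ for all $t$ and every $p\ge\mathbf 1$ with $Jp>0$. Such a $p$ exists.*

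*Proof.* Put $s=(Ki)_v$. Using $1-e^{-s}\ge s/(1+s)$ and $i_v+s\le\|i\|_1$, we get

$$s\ \ge\ F_v(i)\ \ge\ (1-i_v)\frac{s}{1+s}\ \ge\ (1-\|i\|_1)s.\tag{7}$$

(a) Since $\dot i_v\le1-(1+\beta_-)i_v$, the quantity $1-i_v$ is bounded away from zero for $t\ge1$. Thus $F(i)\ge\alpha Ki$ for $t\ge1$, with a constant $\alpha>0$. By comparison, for $t\ge2$,

$$e^{-\beta_+}e^{\alpha K}i(t-1)\le i(t)\le e^Ki(t-1).$$

Row $u$ of $e^K$ is supported on the nodes that reach $u$. These nodes also reach $v$, so row $v$ of $e^{\alpha K}$ is positive on them. This proves (a) for $t\ge2$. For $t\le2$, use $i_u\le1$ and $i_v(t)\ge e^{-2\beta_+}i_v(0)$.

(b) By (a), $(Ki)_v/i_v\le nR$. Put $\nu_v=((Ki)_v-F_v)/i_v$ and $M=1+\iota+nR$, and apply (7).

(c) Let $H>1$, and suppose that $y_v=Hp_v$ at the first time any coordinate reaches $Hp$. Then $w_v=1$ near that time, so $\dot y_v\le-H(Jp)_v<0$ there. This is impossible at a first hitting time. Now let $H\downarrow1$. By (2), one suitable vector is $p=\sum_{j\ge0}(\beta_+-\iota)^{-j}K^j\mathbf 1$. ∎

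**Lemma 2.** *For every admissible control and every component $C$,*

$$\Lambda(\bar w)\le\frac{\max_vz_v(T)+O(1)}T,\qquad\int_0^T\sum_{v\in C}(w_v-d_v^*)\,dt\ge-O(1).$$

*Here the constants may also depend on $\sup_t\|y(t)\|_1$. In particular, $c(T)\ge c^*-O(1/T)$.*

*Proof.* By (6),

$$\dot z_v=\iota-\beta_--\Delta w_v+\sum_uK_{vu}e^{z_u-z_v}-\nu_v,\tag{8}$$

and $\nu_v$ is integrable on $[0,\infty)$. Average (8) over $[0,T]$ and put $\eta_v=e^{\bar z_v}$. Jensen's inequality gives $(A(\bar w)\eta)_v/\eta_v\le(z_v(T)+O(1))/T$. This proves the first claim.

Consequently $\lambda:=\Lambda(\bar w)_+=O(1/T)$. By (4), the vector $d=(1-\theta)\bar w+\theta\mathbf 1$ with $\theta=\lambda/(\lambda+\sigma)$ is feasible in (3). Replacing $d^*$ by $d$ on $C$ preserves feasibility, because $\Lambda_C$ depends only on the coordinates in $C$. Hence

$$\sum_{v\in C}d_v^*\le\sum_{v\in C}d_v\le\sum_{v\in C}\bar w_v+n\lambda/\sigma.\qquad∎$$

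The first claim does not use (2). It shows that no admissible control exists when $\sigma<0$, so (2) excludes only the boundary case $\sigma=0$.

By Lemma 1(a), the nodes of a component see almost the same decay rate over a long interval. A node can therefore learn its influence on that rate by perturbing its own defense. The following rule uses this idea.

Choose $h\in\{0,\frac12,\frac13,\dots\}$. For $k=1,2,\dots$, set

$$t_k=\frac{k(k-1)}2,\qquad\epsilon_k=k^{-1/10},\qquad h_k=\max\Big\{h,\frac1{k+1}\Big\}.$$

*Epoch $k$* is the interval $[t_k,t_{k+1})$, which has length $k$. Divide it into *slots* of length $h_k$. The *pulse train of level* $a\in[0,1]$ equals $1$ on the centered subinterval of each slot that has relative length $h_k^2+(1-2h_k^2)a$. It equals $0$ elsewhere.

Let the variables $\xi_{v,k}$ be independent with density $\mu(\xi)=30\xi^2(1-\xi)^2$ on $(0,1)$. Put

$$\ell(\xi)=-\frac{\mu'(\xi)}{\mu(\xi)}=\frac{2(2\xi-1)}{\xi(1-\xi)},\qquad\text{so that}\quad\mathbb E\,\ell(\xi)^2=40.$$

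**Definition 1 (switching rule).** Node $v$ stores a number $x_{v,k}\in[0,1]$, starting from $x_{v,1}=1$. In epoch $k$ it acts as follows.

- *Alert event.* If $z_v(t_k)>-k^{3/2}$, it uses $w_v=1$ throughout the epoch and sets $g_{v,k}=0$.
- *Probing.* Otherwise it uses the pulse train of level $a_{v,k}=(1-\epsilon_k)x_{v,k}+\epsilon_k\xi_{v,k}$. At the end of the epoch it sets

$$g_{v,k}=1+\epsilon_k^{-3}(\hat r_{v,k}+\epsilon_k)_+\,\ell(\xi_{v,k}),\qquad\text{where}\quad\hat r_{v,k}=\frac{z_v(t_{k+1})-z_v(t_k)}k.$$

- *Emergency event.* If $z_v$ reaches $0$ during probing, it uses $w_v=1$ for the rest of the epoch.
- *Update.* The next value $x_{v,k+1}$ is the projection of $x_{v,k}-\epsilon_k^8g_{v,k}$ onto $[0,1]$.

Apart from its private draws, the node needs only $\iota$, $h$, the clock and its own state.

### 3.2 Analyzing the Switching Method

**Theorem 1.** *Let $G$ be any directed graph, assume (2), and let $i(0)\in(0,1]^n$. Suppose that all nodes follow Definition 1 with the same $h$.*

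1. *For every outcome of the draws, $i_v(t)\le p_ve^{-\iota t}$ for all $v$, all $t\ge0$ and every $p\ge\mathbf 1$ with $Jp>0$.*
2. *There is no Zeno behavior. A node switches at most $2/h_k+2$ times in each interval $[j,j+1)$, $j\in\mathbb N$, of epoch $k$. If $h>0$, then after a deterministic time its switches are at least $h^3/2$ apart.*
3. *There is a constant $\kappa$, independent of $h$ and of the draws, such that almost surely, for all sufficiently large $T$,*

$$c^*-\frac\kappa T\ \le\ c(T)\ \le\ c^*+\kappa\big(h^2+T^{-1/20}\big).$$

*In particular, for $h=0$ the cost converges almost surely to $c^*$, the minimum over all admissible controls. If also $c^*>0$, then $t^{-1}\ln\|i(t)\|_1\to-\iota$ almost surely.*

*Proof of parts 1 and 2.* The rule satisfies the hypothesis of Lemma 1(c), which gives part 1.

There are at most two switches per slot, one at the start of an epoch, and one for an emergency. A probing node satisfies $z_v\le-k^{3/2}+Mk$, so no emergency occurs when $k>M^2$. Each pulse has length at least $h_k^3$, and its distance from the ends of its slot is at least $h_k^3/2$. This gives part 2. ∎

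For part 3 we first analyze one epoch. Fix $k>M^2$ and condition on the draws of earlier epochs. We write $\mathbb E_k$ for this conditional expectation. The state $y(t_k)$, the numbers $x_{v,k}$ and the set $S_k$ of probing nodes are then fixed.

Let $U$ be the set of nodes that reach a component $C$, including $C$ itself. For a bounded measurable $w:[0,k]\to\mathbb R^n$, define

$$\Gamma_C(w)=\frac1k\ln\frac{\sum_{u\in U}Y_u(k)}{\sum_{u\in U}Y_u(0)},\qquad\dot Y=A(w(t))Y,\quad Y(0)=y(t_k).$$

For $a\in[0,1]^n$, let $r_C(a)$ be the value of $\Gamma_C$ when each $v\in S_k$ uses the pulse train of level $a_v$ and all other nodes use $w_v=1$. Write $a_k=(a_{v,k})_v$, using the formula for $a_{v,k}$ at every node.

**Lemma 3.** *The function $r_C$ is continuously differentiable. There is a constant $\kappa_1$ such that the following hold for every outcome of the draws.*

*(a) For $v\in C$, we have $\hat r_{v,k}=r_C(a_k)+O(1/k)$.*

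*(b) For every $b\in[0,1]^n$,*

$$r_C(a_k)+\sum_{v\in C\cap S_k}\partial_vr_C(a_k)(b_v-a_{v,k})\le\max\Big\{\Lambda_C(b)+\kappa_1h_k^2,\ \max_{C'\prec C}r_{C'}(a_k)\Big\}+O\Big(\frac{\ln k}k\Big).$$

*A maximum over an empty set is omitted.*

*Proof.* Let $w$ be the control actually used in the epoch, and let $Y$ be the corresponding linear solution.

(a) By part 1 and (6), $\int_0^\infty\max_v\nu_v\,dt=O(1)$. Comparison gives

$$y(t_k+t)\le Y(t)\le O(1)\,y(t_k+t).$$

For $v\in C$, Lemma 1(a) gives $y_v\le\sum_{u\in U}y_u\le nRy_v$. These two estimates prove (a). They also show, with Lemma 1(a), that the quantities $q_{vu}=K_{vu}Y_u/Y_v$ are $O(1)$. Hence $\dot Y_v/Y_v=O(1)$, and each $q_{vu}$ has Lipschitz constant $O(1)$.

(b) No edge enters $U$ from outside, so we restrict all vectors and matrices to $U$. Let $W$ solve $\dot W=-A(w)^{\mathsf T}W$ with $W(k)=\mathbf 1$. Then $W>0$ and $W^{\mathsf T}Y$ is constant. The probability vector $\pi_v=W_vY_v/(W^{\mathsf T}Y)$ satisfies

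$$\dot\pi_v=\pi_v\sum_uq_{vu}-\sum_u\pi_uq_{uv}.\tag{9}$$

*A tangent inequality.* Let $Y'$ correspond to another bounded function $w'$, and put $\omega_v=\ln(Y'_v/Y_v)$. Since $e^s-1\ge s$,

$$\dot\omega_v\ge-\Delta(w_v'-w_v)+\sum_uq_{vu}(\omega_u-\omega_v).$$

By (9), the terms containing $q$ cancel in the derivative of $\sum_v\pi_v\omega_v$. Jensen's inequality gives

$$k\big(\Gamma_C(w')-\Gamma_C(w)\big)=\ln\sum_v\pi_v(k)e^{\omega_v(k)}\ge\sum_v\pi_v(k)\omega_v(k).$$

Since $\omega(0)=0$, we obtain

$$\Gamma_C(w')\ge\Gamma_C(w)-\frac\Delta k\int_0^k\sum_v\pi_v(w'_v-w_v)\,dt.\tag{10}$$

*The derivative of $r_C$.* Differentiating $W^{\mathsf T}Y'$ gives

$$\mathbf 1^{\mathsf T}(Y'(k)-Y(k))=-\Delta\int_0^k\sum_vW_vY'_v(w'_v-w_v)\,dt.$$

Increasing $a_v$ moves both ends of each pulse of $v$ outward at rate $(1-2h_k^2)h_k/2$. Therefore, for $v\in S_k$, the derivative $\partial_vr_C$ equals $-\Delta(1-2h_k^2)$ times the average of $\pi_v$ over all pulse ends. (It is zero if $v\notin U$.) This formula holds at every $a$ and is continuous in $a$.

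*Second-order estimates.* If $v\in C$ and $(v,u)$ is an edge with $u\in U$, then $u\in C$. Thus (9), restricted to $C$, is a closed linear system with bounded Lipschitz coefficients.

Put $m=\sum_{v\in C}\pi_v$. It follows that $m$ changes by at most a constant factor within a slot, and that $\ddot\pi_v=O(m)$ almost everywhere for $v\in C$. For a slot with center $t$ and for $0\le\tau\le h_k/2$,

$$\pi_v(t+\tau)+\pi_v(t-\tau)=2\pi_v(t)+O(h_k^2m(t)).$$

Let $\tilde\pi_v$ be the average of $\pi_v$ over the slot centers, and let $\tilde m=k^{-1}\int_0^km\,dt$. For $v\in C\cap S_k$, the following hold up to errors $O(h_k^2\tilde m)$:

$$\frac1k\int_0^k\pi_v\,dt=\tilde\pi_v,\qquad\frac1k\int_0^k\pi_vw_v\,dt=a_{v,k}\tilde\pi_v,\qquad\partial_vr_C(a_k)=-\Delta\tilde\pi_v.\tag{11}$$

Now choose

$$w'_v=\begin{cases}b_v-\kappa_2h_k^2,&v\in C\cap S_k,\\1-\kappa_2h_k^2,&v\in C\setminus S_k,\\w_v,&v\notin C.\end{cases}$$

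The shift contributes $\Delta\kappa_2h_k^2\tilde m$ to the right side of (10). For a sufficiently large constant $\kappa_2$, this dominates the errors in (11). Hence the left side of (b) is at most $\Gamma_C(w')$.

*Bounding $\Gamma_C(w')$.* The function $w'$ has period $1$. Its transition matrix $\Phi$ over one period is nonnegative and block triangular. Its norm is $O(1)$, and its diagonal entries, hence also $\rho(\Phi)$, are bounded away from zero. Schur triangularization gives $\|\Phi^k\|=O(k^n\rho(\Phi)^k)$. Thus

$$\Gamma_C(w')\le\max_{C'\subseteq U}\ln\rho(\Phi_{C'C'})+O(\ln k/k).$$

On $C$, the function $w'$ is constant and at least $b-\kappa_2h_k^2\mathbf 1$. Therefore $\ln\rho(\Phi_{CC})\le\Lambda_C(b)+\kappa_1h_k^2$ with $\kappa_1=\Delta\kappa_2$.

For $C'\prec C$, the block $\Phi_{C'C'}$ is the same for $w'$ and $w$. The entries of a nonnegative matrix sum to at least its spectral radius, so

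$$\sum_{v\in C'}Y_v(k)\ge\rho(\Phi_{C'C'})^k\min_{v\in C'}Y_v(0).$$

By Lemma 1(a), this yields $\ln\rho(\Phi_{C'C'})\le r_{C'}(a_k)+O(1/k)$. ∎

*Proof of Theorem 1, part 3.* The lower bound follows from Lemma 2 and part 1. If $\kappa_1h^2\ge\sigma/2$, the upper bound is trivial for $\kappa\ge2\kappa_1/\sigma$. Otherwise, put

$$\theta_k=\frac{2\epsilon_k+\kappa_1h_k^2}\sigma,\qquad x_k^\circ=(1-\theta_k)d^*+\theta_k\mathbf 1,\qquad\phi_{C,k}=(r_C(a_k)+\epsilon_k)_+.$$

The sequence $\theta_k$ is nonincreasing and is $O(\epsilon_k+h^2)$. Choose $k_0>M^2$ so that $\theta_k\le1$ and $\epsilon_k\le\frac12$ for $k\ge k_0$. All sums over $k$ below start at $k_0$.

i) *Step one: the expected update.*

Apply Lemma 3(b) with $b=(1-\epsilon_k)x_k^\circ+\epsilon_k\xi_k$. Since $b\ge x_k^\circ-\epsilon_k\mathbf 1$, inequality (4) gives

$$\Lambda_C(b)+\kappa_1h_k^2\le-\theta_k\sigma+\Delta\epsilon_k+\kappa_1h_k^2\le-\epsilon_k.$$

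Also $a_k-b=(1-\epsilon_k)(x_k-x_k^\circ)$. Let $\chi$ be the indicator of $\phi_{C,k}>0$. Lemma 3(b) now gives

$$\chi\sum_{v\in C\cap S_k}\partial_vr_C(a_k)(x_{v,k}-x^\circ_{v,k})\ge\phi_{C,k}-2\sum_{C'\prec C}\phi_{C',k}-O\Big(\frac{\ln k}k\Big).\tag{12}$$

Let $v\in C\cap S_k$. As a function of $\xi_{v,k}$, the quantity $\phi_{C,k}$ is Lipschitz, with derivative $\epsilon_k\chi\,\partial_vr_C(a_k)$ almost everywhere. Since $\mu$ vanishes at $0$ and $1$, integration by parts gives

$$\mathbb E_k[\phi_{C,k}\,\ell(\xi_{v,k})]=\epsilon_k\,\mathbb E_k[\chi\,\partial_vr_C(a_k)].$$

By Lemma 3(a), it follows that

$$\mathbb E_kg_{v,k}=1+\epsilon_k^{-2}\,\mathbb E_k[\chi\,\partial_vr_C(a_k)]+O(\epsilon_k^{-3}/k).\tag{13}$$

Define

$$X_k=\sum_{v\in C}g_{v,k}(x_{v,k}-x^\circ_{v,k})-\sum_{v\in C\cap S_k}(x_{v,k}-d_v^*)-\epsilon_k^{-2}\Big(\phi_{C,k}-2\sum_{C'\prec C}\phi_{C',k}\Big).$$

By (12) and (13), $\mathbb E_kX_k\ge-O(\epsilon_k+h^2)$. Since $|\hat r_{v,k}|\le M$, both $\mathbb Eg_{v,k}^2$ and $\mathbb EX_k^2$ are $O(k^{0.6})$.

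The martingale $\sum_kk^{-0.9}(X_k-\mathbb E_kX_k)$ is therefore bounded in $L^2$, and it converges almost surely. Put $\mathcal E_N=h^2N^2+N^{1.9}$. By Kronecker's lemma, almost surely for all large $N$,

$$\sum_{k\le N}kX_k\ge-O(\mathcal E_N).\tag{14}$$

ii) *Step two: summing the updates.*

Fix $v$ and let $Q_k=(x_{v,k}-x^\circ_{v,k})^2+2\theta_k\in[0,3]$. Projection onto $[0,1]$ is nonexpansive, and $|x^\circ_{v,k}-x^\circ_{v,k+1}|\le\theta_k-\theta_{k+1}$. Hence

$$Q_{k+1}\le Q_k-2\epsilon_k^8g_{v,k}(x_{v,k}-x^\circ_{v,k})+\epsilon_k^{16}g_{v,k}^2.$$

Multiply by the increasing weights $k/(2\epsilon_k^8)$ and sum:

$$\sum_{k\le N}kg_{v,k}(x_{v,k}-x^\circ_{v,k})\le\frac32N^{1.8}+\frac12\sum_{k\le N}k^{0.2}g_{v,k}^2.$$

The series $\sum_kk^{-1.7}g_{v,k}^2$ has finite expectation. By Kronecker's lemma, the right side above is $o(N^{1.9})$ almost surely.

Define

$$D_C(N)=\sum_{k\le N}k\sum_{v\in C\cap S_k}(x_{v,k}-d_v^*),\qquad B_C(N)=\sum_{k\le N}k\epsilon_k^{-2}\phi_{C,k}\ge0.$$

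Combining the last estimate with (14), we get, almost surely for all large $N$ and all $C$,

$$D_C(N)+B_C(N)\le2\sum_{C'\prec C}B_{C'}(N)+O(\mathcal E_N).\tag{15}$$

The implied constant is deterministic and independent of $h$.

iii) *Step three: the alerts stop.*

We have $D_C(N)\ge-nN^2$. Induction along $\prec$ in (15) gives $B_C(N)=O(N^2)$ for large $N$. Since $\epsilon_k^2=k^{-0.2}$, summation over dyadic ranges gives $\sum_{k\le N}k\phi_{C,k}=O(N^{1.8})$ for large $N$. By Lemma 3(a), for $v\in C$,

$$z_v(t_{N+1})\le\sum_{k\le N}k(\phi_{C,k}-\epsilon_k)+O(N)=-\frac{N^{1.9}}{1.9}+O(N^{1.8}).$$

This is eventually below $-(N+1)^{3/2}$. Thus, almost surely, $S_k=V$ for all large $k$.

iv) *Step four: the cost.*

In each such epoch, node $v$ uses the strict defense for a fraction $x_{v,k}+O(\epsilon_k+h^2)$ of the time. Hence, for large $N$,

$$D_C(N)=\int_0^{t_{N+1}}\sum_{v\in C}(w_v-d_v^*)\,dt+O(\mathcal E_N).\tag{16}$$

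Lemma 2 now improves the lower bound on $D_C(N)$ to $-O(\mathcal E_N)$. A second induction in (15) gives $B_C(N)=O(\mathcal E_N)$, and then $D_C(N)=O(\mathcal E_N)$.

Sum (16) over all components and divide by $nt_{N+1}$. This gives $c(t_{N+1})\le c^*+O(h^2+N^{-1/10})$. An incomplete epoch changes the cost by $O(1/N)$, and $N$ is of order $\sqrt T$. This proves part 3.

Finally, let $h=0$ and $c^*>0$. Suppose that $\max_vz_v(T)\le-2sT$ along an unbounded sequence of times, for some $s\in(0,1)$. Lemma 2 and (5) give $(1-s)c(T)\ge c^*$ for large $T$ in that sequence. This contradicts $c(T)\to c^*$. Together with part 1, this shows that the decay exponent is exactly $\iota$. ∎

### 3.3 An Example on Which Deterministic Rules Fail

A *deterministic local rule* makes $w_v(t)$ a function of $t$ and the history of $i_v$. The function is the same for all nodes and networks, and we require the closed loop to have a unique solution. Let $c_0=(\iota-\beta_-)_+/\Delta$ be the optimal cost of an isolated node. It is zero when $\iota\le\beta_-$.

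**Proposition 1.** *Let $\iota<\beta_+$ and $0<\delta<1-c_0$. There is a strongly connected network satisfying (2), with $c^*\le c_0+\delta$, that has the following property. If the initial states are equal, every deterministic local rule that produces an admissible control has $\liminf_Tc(T)\ge1-\delta$.*

*Proof.* Take $n\ge4/\delta$ and $\gamma>0$ with $0<\beta_+-\iota-\gamma<\delta\Delta$. Give weight $\gamma$ to the edges $2\to1$ and $1\to v$ for $v\ge2$. Give a small weight $\gamma'>0$ to the edges $3\to1$, $2\to n$, and $v+1\to v$ for $2\le v<n$.

The graph is strongly connected, and each node has one incoming edge of each weight. Thus $\rho(K)=\gamma+\gamma'$, and $0<\sigma<\delta\Delta$ for small $\gamma'$.

Let $d=(1,1,c_0+\delta/2,\dots,c_0+\delta/2)$. For $\gamma'=0$, the components are $\{1,2\}$ and singletons, and $\Lambda(d)<0$. By continuity this persists for small $\gamma'$. Hence $c^*\le c_0+\delta$.

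Now consider a triangle with weight $\gamma$ in one direction and $\gamma'$ in the other. By symmetry and uniqueness, the rule gives its three nodes the same trajectory. Copying that trajectory to all $n$ nodes solves the closed loop on our network, so all nodes there use the same control. Therefore

$$\Lambda(\bar w)=\rho(K)+\iota-\beta_--\Delta c(T).$$

Lemma 2 gives $\liminf_Tc(T)\ge1-\sigma/\Delta\ge1-\delta$. ∎

In this example $J\mathbf 1>0$. So the condition $Jp>0$ allows the rule of [1] to cost almost $1$ on a network where Theorem 1 achieves almost $c_0$.

## 4 Operating the Method under Practical Restrictions

### 4.1 Switching without Randomness on Symmetric Networks

Consider the rule of [1] with unit weights. Node $v$ switches to $\beta_+$ when $y_v\ge1$, and to $\beta_-$ when $y_v\le L$. It starts with $\beta_+$ exactly when $y_v(0)=1$. We allow $L$ to increase with time, and we do not assume $J\mathbf 1>0$.

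**Theorem 2.** *Assume (2) and $K=K^{\mathsf T}$. For constant $L\in(0,1)$, this rule is admissible, and the switches of each node are at least $M^{-1}\ln(1/L)$ apart. For every $T>0$,*

$$c(T)\le c^*+\frac{\rho(K)}\sigma\cdot\frac{(1-L)^2}{2L}+\frac{\frac12+\ln(1/L)}{\Delta T}.$$

*For $L(t)=1-1/(t+2)$, the rule is admissible and Zeno-free, and $c(T)=c^*+O(1/T)$.*

*Proof.* Admissibility follows from Lemma 1(c). Between two consecutive switches, the later at time $t$, the variable $z_v$ moves by at least $\ln(1/L(t))$. Lemma 1(b) gives the claims about switching times.

Define

$$\psi(y)=\min\{y/L,\max(1,y)\},\qquad\Psi(y)=\int_0^y\frac{\psi(s)^2}s\,ds,\qquad\theta=\frac{\rho(K)(1-L)^2}{2\sigma L}.$$

Write $\psi_v=\psi(y_v)$ and $\lambda_v=\psi_v/y_v\in[1,1/L]$. By symmetry,

$$\sum_v\psi_v^2\frac{(Ky)_v}{y_v}=\sum_{u,v}K_{vu}\psi_u\psi_v\,\frac12\Big(\frac{\lambda_v}{\lambda_u}+\frac{\lambda_u}{\lambda_v}\Big)\le\frac{L+L^{-1}}2\,\psi^{\mathsf T}K\psi\le\psi^{\mathsf T}K\psi+\theta\sigma\|\psi\|_2^2.$$

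Suppose that $\theta\le1$, and put $d=(1-\theta)d^*+\theta\mathbf 1$. By (4) and symmetry, $\psi^{\mathsf T}A(d)\psi\le-\theta\sigma\|\psi\|_2^2$. The function $\Psi$ is nonincreasing in $L$, so (8) gives

$$\frac{\mathrm d}{\mathrm dt}\sum_v\Psi(y_v)\le\Delta\sum_v\psi_v^2(d_v-w_v)\le\Delta\sum_v(d_v-w_v).$$

The last inequality holds because $w_v=1$ implies $\psi_v\ge1$, while $w_v=0$ implies $\psi_v\le1$.

For constant $L$, integrate and use $\Psi\ge0$ and $\Psi(y_v(0))\le\frac12+\ln(1/L)$. If $\theta>1$, the stated bound is trivial.

For $L(t)=1-1/(t+2)$, the function $\theta$ is integrable and is eventually at most $1$. Integrating from that time gives $c(T)\le c^*+O(1/T)$. Lemma 2 gives the reverse inequality. ∎

### 4.2 Switching with a Limited Frequency

For $h>0$, Theorem 1 uses $O(1/h)$ switches per node per unit time and has excess cost $O(h^2)$. The next theorem shows that this order cannot be improved, even with full knowledge of the network.

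**Theorem 3.** *Assume (2), and let $G$ be strongly connected. Suppose that no minimizer of (3) is a constant vector or a vector in $\{0,1\}^n$. Then there is $\kappa_0>0$ such that the following holds for all $f\ge1$. Every admissible control that makes at most $fT$ switches in total in $[0,T]$, for all large $T$, satisfies*

$$\liminf_{T\to\infty}c(T)\ge c^*+\kappa_0f^{-2}.$$

*Proof.* The hypothesis implies $c^*>0$. Let $\operatorname{Var}$ denote variance with respect to time on $[0,T]$, and put

$$\mathcal V=\sum_{(u,v)\in E}\operatorname{Var}(z_u-z_v).$$

By Lemma 1(a), $|z_u-z_v|\le\ln R$ for all $u,v$. Below, the constants $\kappa_j$ are positive and independent of the control. The $o(1)$ terms, as $T\to\infty$, may depend on it.

i) *Step one: fluctuations cost resources.*

On the bounded range of $z_u-z_v$, the exponential function is strongly convex. The Jensen step in Lemma 2 therefore improves to

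$$(A(\bar w)\eta)_v\le\Big(o(1)-\kappa_3\sum_{u:(u,v)\in E}\operatorname{Var}(z_u-z_v)\Big)\eta_v.$$

Multiply by a positive left Perron vector of $A(\bar w)$ and sum over $v$. The ratios of its entries are bounded uniformly for $\bar w\in[0,1]^n$, by irreducibility and compactness. The ratios of the entries of $\eta$ are at most $R$. Thus $\Lambda(\bar w)\le o(1)-\kappa_4\mathcal V$.

Since $\mathcal V$ is bounded, we may assume $\kappa_4\mathcal V\le1$. Then (5) and Lemma 2 give

$$c(T)\ge c^*+\kappa_4c^*\mathcal V-o(1).\tag{17}$$

ii) *Step two: slow switching forces fluctuations.*

If $d\in[0,1]^n$ has integer differences along all edges, then $d$ is constant or lies in $\{0,1\}^n$. By compactness, there is $\delta>0$ with the following property. Every $d\in[0,1]^n$ with $\Lambda(d)\le\delta$ and mean at most $c^*+\delta$ has an edge $(a,b)$ such that $\operatorname{dist}(d_a-d_b,\mathbb Z)\ge\delta$.

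Take $T$ large. If $c(T)>c^*+\delta$, the desired bound holds at $T$, provided $\kappa_0\le\delta$. Otherwise $\bar w$ has such an edge $(a,b)$. Put $\zeta=z_a-z_b$. By (8),

$$\dot\zeta=-\Delta(w_a-w_b)+H,\qquad\operatorname{Var}H=O(\mathcal V)+o(1),$$

because $H$ is a Lipschitz function of the edge differences of $z$, plus a term that tends to zero.

The mean of $\dot\zeta$ is $O(1/T)$. Hence $\dot\zeta=\alpha+(H-\bar H)$, where

$$\alpha=-\Delta\big[(w_a-w_b)-(\bar w_a-\bar w_b)\big]+O(1/T).$$

The function $\alpha$ is constant between switches, and $|\alpha|\ge\Delta\delta/2$.

Cut $[0,T]$ into intervals of length $\tau=1/(2f)$. At least $fT-1$ of them have no switch in their interior. For such an interval $I$, and for $t$ in its first half,

$$\frac{|\alpha|\tau}2\le|\zeta(t)-\bar\zeta|+|\zeta(t+\tau/2)-\bar\zeta|+\int_I|H-\bar H|.$$

Squaring and integrating over the first half gives

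$$\frac{\alpha^2\tau^3}8\le3\int_I(\zeta-\bar\zeta)^2+\frac{3\tau^2}2\int_I(H-\bar H)^2.$$

Sum over these intervals and divide by $T$. We obtain $\mathcal V\ge\kappa_5f^{-2}-o(1)$, and (17) completes the proof. ∎

The two exclusions are necessary. A minimizer in $\{0,1\}^n$ needs no switching. A constant minimizer is realized by switching all nodes in unison, with any period.

The hypothesis holds, for example, on every connected symmetric network with unequal row sums and $\beta_-<\iota+(K\mathbf 1)_v<\beta_+$ for all $v$. Indeed, feasibility then implies $\mathbf 1^{\mathsf T}A(d)\mathbf 1\le0$, with equality only if $A(d)\mathbf 1=0$. So the unique minimizer is $d_v^*=(\iota-\beta_-+(K\mathbf 1)_v)/\Delta$.

## 5 Conclusion

Under condition (2), nodes that observe only their own compromise probabilities and a common clock can meet the target speed at the optimal long-run cost, on any directed network. Under the hypotheses of Theorem 3, exact optimality requires an unbounded switching frequency, and the loss at frequency $f$ has order $f^{-2}$.

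Several problems remain open. The cost bound in Theorem 1 is asymptotic, its constants may be large, and we have not optimized the exponent $1/20$. Can the $O(1/T)$ rate of Theorem 2 be reached on all directed networks without communication? Our results also concern the probability-state model (1). Does a comparable guarantee hold when nodes see only the Boolean sample-states considered in [1]?
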